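# A SHORT CONVERGENCE PROOF FOR TWO RELAXED PERTURBED EXTRAGRADIENT METHODS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibali studied two relaxed extragradient methods for a solvable variational inequality with an $\alpha$-inverse strongly monotone mapping. Both project onto increasing closed convex subsets that epi-converge to the feasible set. We give a short, self-contained convergence proof based on one projection inequality and a telescoping sum. It requires relaxation parameters in $(0,1]$ with divergent sum, and summability of the distances from each solution to the subsets, weighted by these parameters. These conditions are implied by the original ones. The proof covers all step sizes $0<\tau<\alpha$ for the first method and $0<\tau<2\alpha$ for the second. The original theorem on the first method is printed with the bound $\tau<1/\alpha$; we show that its conclusion can fail for every $\tau\ge\alpha$.

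**Keywords.** Epi-convergence; Extragradient method; Inverse strong monotonicity; Quasi-Fejér sequence; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47J20, 65K15.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $\mathscr F:C\to\mathbb R^n$. The Variational Inequality Problem (VIP) asks for a point $p$ with

$$p\in C\quad\text{and}\quad\langle \mathscr F(p),x-p\rangle\ge 0\quad\text{for all }x\in C. \tag{1.1}$$

Its solution set is written $\mathrm{Sol}(\mathscr F,C)$. Korpelevich's extragradient method [8] moves from $x$ to $P_C(x-\tau\mathscr F(y))$, where $y=P_C(x-\tau\mathscr F(x))$, $P_C$ is the metric projection and $\tau>0$.

Censor, Gibali and Reich [1] replaced $C$ at step $k$ by an approximating subset $C_k$. Gibali [6] added relaxation. His main result [6, Theorem 3.2] is the convergence of the resulting method, and [6, Theorem 4.1] is the corresponding statement for a second method.

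The argument in [6], the only one we know for these theorems, is a fixed point argument. It identifies the fixed points of the exact iteration operator, argues that the exact and perturbed operators are non-expansive, and compares them uniformly on balls. Convergence is then taken from the generalized Krasnosel'skiĭ–Mann theorem of Yang and Zhao [11].

Other perturbation results do not apply directly. Svaiter [10, Theorem 3.1] and Dong, Gibali, Jiang and Tang [3, Theorem 3.7] assume errors that are summable along the generated sequence. The hypotheses of [6] control the errors only on balls, so boundedness would have to be proved first, and only with weights that may tend to zero. Cortild and Peypouquet [2, Corollary 3.1] allow moving fixed point sets, but need relaxation parameters bounded away from $0$ and $1$ and a path of fixed points of finite length.

Our proof compares each perturbed step directly with a solution $p$. The classical extragradient estimate fails only because $p$ may lie outside $C_k$. Since the current iterate does lie in $C_k$, this costs at most $2\tau\|\mathscr F(y)\|$ times the distance from $p$ to $C_k$. Inverse strong monotonicity turns that cost into an error *independent of the iterate*, and one summation gives both boundedness and convergence. No fixed point theorem, non-expansiveness or uniform comparison of operators is needed. The only facts used about projections are their definition and inequality (2.1) below.

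One correction to the statement is necessary. The range printed in [6, Theorem 3.2] is $\tau\in(0,1/\alpha)$, where $\alpha$ is the constant of inverse strong monotonicity. The proof there relies on [6, Lemma 2.2], which requires $\tau<1/L$ for a Lipschitz constant $L$, such as $L=1/\alpha$. We prove the theorem for all $0<\tau<1/L$. By Example 3.1, this includes every pair $(\alpha,\tau)$ for which the printed statement is true.

Several ingredients are classical. Without perturbations, Proposition 3.1 is Korpelevich's estimate (see [4, Chapter 12]). The closing step is the quasi-Fejér argument going back to Ermol'ev (see [10, Proposition 2.2]). Absorbing a linear term by inverse strong monotonicity is also standard (see [10, Lemma 2.8]). Testing approximating sets only at a solution is familiar from Falk's error estimate [5] and, as we recall, from the work of Salmon, Nguyen and Strodiot [9]. Our contribution is the iterate-independent error bound that lets these ingredients replace the fixed point argument.

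Section 2 contains the notation and the projection inequality. Section 3 proves the main theorem, and Section 4 treats the second method.

## 2. Preliminaries

As in [6], $\mathrm{NCCS}(\mathbb R^n)$ is the family of non-empty closed convex subsets of $\mathbb R^n$. For $D$ in this family, $P_D(x)$ is the point of $D$ nearest to $x$, and $d(x,D):=\|x-P_D(x)\|$. The projection satisfies

$$\langle x-P_D(x),\,w-P_D(x)\rangle\le0\quad\text{for all }x\in\mathbb R^n,\ w\in D. \tag{2.1}$$

**Definition 2.1.** Let $\alpha>0$. The mapping $\mathscr F$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ISM) on $C$ if

$$\langle\mathscr F(x)-\mathscr F(y),x-y\rangle\ge\alpha\|\mathscr F(x)-\mathscr F(y)\|^2\quad\text{for all }x,y\in C. \tag{2.2}$$

By the Cauchy–Schwarz inequality, such a mapping is Lipschitz continuous on $C$ with constant $1/\alpha$.

We use epi-convergence only for increasing sequences of subsets of $C$, where it takes the following form.

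**Definition 2.2.** Sets $C_0\subseteq C_1\subseteq\dots\subseteq C$ in $\mathrm{NCCS}(\mathbb R^n)$ *epi-converge* to $C$ if their union is dense in $C$.

The next lemma is the usual three-point inequality for a projection, with the reference point $p$ allowed to lie outside the set.

**Lemma 2.1.** *Let $D\in\mathrm{NCCS}(\mathbb R^n)$, $u\in D$, $b,p\in\mathbb R^n$ and $v=P_D(u-b)$. Then*

$$\|v-p\|^2\le\|u-p\|^2-\|u-v\|^2+2\langle b,p-v\rangle+2\|b\|\,d(p,D). \tag{2.3}$$

*Proof.* The point $v$ is at least as close to $u-b$ as $u$ is, so $\|u-b-v\|\le\|b\|$. By (2.1) with $w=P_D(p)$,

$$\langle u-b-v,\,p-v\rangle\le\langle u-b-v,\,p-P_D(p)\rangle\le\|b\|\,d(p,D).$$

Now substitute $2\langle u-v,p-v\rangle=\|u-v\|^2+\|v-p\|^2-\|u-p\|^2$. □

## 3. The relaxed perturbed extragradient algorithm

For $\tau>0$ and $x\in C$, put

$$S_k(x):=P_{C_k}(x-\tau\mathscr F(x)),\qquad T_k(x):=P_{C_k}\big(x-\tau\mathscr F(S_k(x))\big). \tag{3.1}$$

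**Algorithm 3.1** ([6, Algorithm 3.2])**.**

**Step 0:** Take any $x^1\in C_0$.

**Step 1:** For $k=1,2,\dots$, put

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kT_k(x^k). \tag{3.2}$$

We work under three conditions.

**Condition 3.1.** $\mathscr F$ is $\alpha$-ISM on $C$, and $\mathrm{Sol}(\mathscr F,C)\ne\emptyset$.

**Condition 3.2.** The sets $C_0\subseteq C_1\subseteq\dots\subseteq C$ belong to $\mathrm{NCCS}(\mathbb R^n)$ and epi-converge to $C$.

**Condition 3.3.** $\alpha_k\in(0,1]$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k\,d(p,C_k)<\infty$ for each $p\in\mathrm{Sol}(\mathscr F,C)$.

**Remark 3.1.** Conditions 3.1 and 3.2 are assumed in [6, Theorems 3.2 and 4.1]. In place of Condition 3.3, those theorems assume $\alpha_k\in(0,1)$, $\sum_k\alpha_k(1-\alpha_k)=\infty$ and

$$\sum_k\alpha_k\,d_\gamma(C_k,C)<\infty\quad\text{for all }\gamma\ge0,\qquad\text{where }\ d_\gamma(C_k,C):=\sup_{\|x\|\le\gamma}\|P_{C_k}(x)-P_C(x)\|.$$

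These assumptions imply Condition 3.3, because $d(p,C_k)\le d_{\|p\|}(C_k,C)$ for $p\in C$. The further hypothesis of [6, Theorem 3.2], that $\mathscr F(P_C(I-\tau\mathscr F))$ be ISM, is not needed here. It serves there to obtain non-expansiveness of the extragradient operator, which can fail for ISM mappings [7, Theorem 3.2].

### 3.1. Convergence of the algorithm

Let $L>0$ be any Lipschitz constant of $\mathscr F$ on $C$. The choice $L=1/\alpha$ is always available.

**Proposition 3.1.** *Assume Conditions 3.1 and 3.2, and let $0<\tau<1/L$. For each $p\in\mathrm{Sol}(\mathscr F,C)$ there are constants $c>0$ and $M\ge0$ such that*

$$\|T_k(x)-p\|^2\le\|x-p\|^2-c\|x-S_k(x)\|^2+M\,d(p,C_k)\quad\text{for all }k\ge0,\ x\in C_k. \tag{3.3}$$

*Proof.* Write $y=S_k(x)$, $z=T_k(x)$ and $\delta=d(p,C_k)$. Apply Lemma 2.1 to the projection $z$ with reference point $p$, and to the projection $y$ with reference point $z\in C_k$:

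$$\begin{aligned}
\|z-p\|^2&\le\|x-p\|^2-\|x-z\|^2+2\tau\langle\mathscr F(y),p-z\rangle+2\tau\delta\|\mathscr F(y)\|,\\
\|y-z\|^2&\le\|x-z\|^2-\|x-y\|^2+2\tau\langle\mathscr F(x),z-y\rangle.
\end{aligned}$$

Adding these gives

$$\begin{aligned}
\|z-p\|^2\le\|x-p\|^2-\|x-y\|^2&+\Big[2\tau\langle\mathscr F(x)-\mathscr F(y),z-y\rangle-\|z-y\|^2\Big]\\
&+2\tau\Big[\langle\mathscr F(y),p-y\rangle+\delta\|\mathscr F(y)\|\Big].
\end{aligned}$$

The first bracket is at most $\tau^2\|\mathscr F(x)-\mathscr F(y)\|^2\le\tau^2L^2\|x-y\|^2$. Put $g=\|\mathscr F(y)-\mathscr F(p)\|$. Since $y\in C$, (1.1) and (2.2) show that the second bracket is at most

$$-\alpha g^2+\delta g+\delta\|\mathscr F(p)\|\le\frac{\delta^2}{4\alpha}+\delta\|\mathscr F(p)\|.$$

As $\delta\le d(p,C_0)$, we may take $c=1-\tau^2L^2$ and $M=2\tau\|\mathscr F(p)\|+\tau\,d(p,C_0)/(2\alpha)$. □

**Theorem 3.1.** *Assume Conditions 3.1–3.3, and let $0<\tau<1/L$; in particular, any $\tau\in(0,\alpha)$ is allowed. Then every sequence generated by Algorithm 3.1 converges to a point of $\mathrm{Sol}(\mathscr F,C)$.*

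*Proof.* By induction and convexity, $x^k\in C_{k-1}\subseteq C_k$. Put $y^k=S_k(x^k)$ and let $p$ be any solution. Convexity of $\|\cdot\|^2$ and (3.3) give

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-c\,\alpha_k\|x^k-y^k\|^2+M\alpha_k\,d(p,C_k).$$

Hence, for $l>m\ge1$,

$$\|x^l-p\|^2+c\sum_{k=m}^{l-1}\alpha_k\|x^k-y^k\|^2\le\|x^m-p\|^2+M\sum_{k=m}^{\infty}\alpha_k\,d(p,C_k). \tag{3.4}$$

Taking $m=1$ shows that $\{x^k\}$ is bounded and that $\sum_k\alpha_k\|x^k-y^k\|^2<\infty$. Since $\sum_k\alpha_k=\infty$, we have $\liminf_k\|x^k-y^k\|=0$. So there is a subsequence along which $x^{k_j}$ and $y^{k_j}$ converge to the same point $x^*\in C$.

Let $w\in\bigcup_iC_i$. For all large $k$ we have $w\in C_k$, and then (2.1) gives

$$\langle x^k-\tau\mathscr F(x^k)-y^k,\,w-y^k\rangle\le0.$$

In the limit along $k_j$ this becomes $\langle\mathscr F(x^*),w-x^*\rangle\ge0$. Such points $w$ are dense in $C$, so $x^*$ is a solution.

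Finally, use (3.4) with $p=x^*$ and $m=k_j$. Its right-hand side bounds $\|x^l-x^*\|^2$ for all $l>k_j$ and tends to $0$ as $j\to\infty$. Thus $x^l\to x^*$. □

The following two examples concern the hypotheses and play no part in the proof.

**Example 3.1** (the step size)**.** Given any $\tau\ge\alpha>0$, take $C=C_k=\mathbb R$, $\mathscr F(x)=x/\tau$ and $\alpha_k=1/2$. Then $\mathscr F$ is $\alpha$-ISM, the mapping $\mathscr F(P_C(I-\tau\mathscr F))=0$ is ISM, and all $\gamma$-distances vanish. The only solution is $0$, but $T_k=I$, so the sequence starting at $x^1=1$ is constant.

Thus the printed statement of [6, Theorem 3.2] is false for every $\tau\in[\alpha,1/\alpha)$, an interval that is non-empty exactly when $\alpha<1$. Theorem 3.1 covers all the rest of the printed range. Taking $L=1/\tau$ also shows that the inequality $\tau<1/L$ must be strict.

**Example 3.2** (summability)**.** Let $C=[0,1]^2$ and $\mathscr F\equiv(0,1)$, which is $\alpha$-ISM for every $\alpha$. Fix $\tau>0$ and any $\alpha_k\in(0,1]$ with divergent sum. Put $v^j=(j\bmod2,\,2^{-j})$ for $j\ge0$, and

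$$D_j=\operatorname{conv}\{(0,1),(1,1),v^{j-1},v^j\},\qquad j\ge1.$$

These sets increase, their union is dense in $C$, and $\mathrm{Sol}(\mathscr F,D_j)=\{v^j\}$.

Start with $C_0=D_1$. For $j=1,2,\dots$ in turn, use $C_k=D_j$ for at least one step and until the iterate is within $1/4$ of $v^j$. Each stage ends, by Theorem 3.1 applied to the fixed set $D_j$. Conditions 3.1 and 3.2 hold, yet the first coordinate of $x^k$ is infinitely often at most $1/4$ and infinitely often at least $3/4$.

So the summability in Condition 3.3 cannot simply be omitted. The case $\alpha_k\equiv1$ shows that the unrelaxed convergence result, in the form quoted in [6, Theorem 3.1], also needs an additional hypothesis.

## 4. The second relaxed perturbed extragradient algorithm

The second method of [6] is Algorithm 3.1 with $T_k$ replaced by

$$T_k:=S_k\circ S_k=\big[P_{C_k}(I-\tau\mathscr F)\big]^2. \tag{4.1}$$

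It is enough to verify (3.3) for this operator.

**Proposition 4.1.** *Assume Conditions 3.1 and 3.2, and let $0<\tau<2\alpha$. For each $p\in\mathrm{Sol}(\mathscr F,C)$ there are $c>0$ and $M\ge0$ such that the operators (4.1) satisfy (3.3).*

*Proof.* Fix $\beta\in(\tau/2,\alpha)$. For $x\in C_k$, write $y=S_k(x)$, $r=\|x-y\|$, $g=\|\mathscr F(x)-\mathscr F(p)\|$ and $\delta=d(p,C_k)$. By (1.1) and (2.2),

$$\langle\mathscr F(x),p-y\rangle\le\langle\mathscr F(x)-\mathscr F(p),(p-x)+(x-y)\rangle\le-\alpha g^2+gr.$$

Therefore

$$\begin{aligned}
\langle\mathscr F(x),p-y\rangle+\delta\|\mathscr F(x)\|&\le(gr-\beta g^2)+\big(\delta g-(\alpha-\beta)g^2\big)+\delta\|\mathscr F(p)\|\\
&\le\frac{r^2}{4\beta}+\frac{\delta^2}{4(\alpha-\beta)}+\delta\|\mathscr F(p)\|.
\end{aligned}$$

Lemma 2.1 with $u=x$ and $b=\tau\mathscr F(x)$ now yields

$$\|S_k(x)-p\|^2\le\|x-p\|^2-c\|x-S_k(x)\|^2+M'\delta, \tag{4.2}$$

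where

$$c=1-\frac{\tau}{2\beta}>0,\qquad M'=2\tau\|\mathscr F(p)\|+\frac{\tau\,d(p,C_0)}{2(\alpha-\beta)}.$$

Applying (4.2) at $S_k(x)\in C_k$ and then at $x$ gives (3.3) with $M=2M'$. □

**Theorem 4.1.** *Assume Conditions 3.1–3.3, and let $0<\tau<2\alpha$. Then every sequence generated by Algorithm 3.1 with the operators (4.1) converges to a point of $\mathrm{Sol}(\mathscr F,C)$.*

*Proof.* The proof of Theorem 3.1 uses only two properties of $T_k$: it maps $C_k$ into itself, and it satisfies (3.3). The first is clear for (4.1), and the second is Proposition 4.1. □

By Remark 3.1, this contains [6, Theorem 4.1].
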